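# The Length of the Lasso Path under Restricted Isometry and Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a dictionary $A$ and a signal that combines $k$ of its columns, the Homotopy (LARS–Lasso) algorithm finds the representation by following the Lasso path one linear segment at a time. It is known that $k$ steps suffice if the coherence of $A$ is below $1/(2k-1)$, and that badly conditioned dictionaries can force exponentially many. In this work, we determine the worst case under the standard assumptions of sparse recovery. For a restricted isometry constant $\delta\le1/8$, the largest possible number of segments is $2^{(1+O(\sqrt\delta))\delta^2k+O(\log k)}$, however many columns $A$ has. It is linear in $k$ exactly when $\delta=O(1/\sqrt k)$, polynomial exactly when $\delta=O(\sqrt{\log k/k})$, and exponential for every fixed $\delta>0$. We also show that any coherence above $1/(2k-1)$ allows $2^{J-2k}$ segments with $J$ columns. The results extend to noisy signals, well-conditioned regression and the elastic net.

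## I. Introduction

The Lasso [1] is a basic tool of sparse learning. Given a dictionary $A\in\mathbb R^{D\times J}$ with columns (atoms) $a_j$, a signal $b$ and $\lambda>0$, it solves

$$\min_x\ \tfrac12\|b-Ax\|_2^2+\lambda\|x\|_1. \tag{1}$$

The solution is piecewise linear in $\lambda$. The Homotopy algorithm [2], [3] computes it for all $\lambda$, so its cost is governed by the number of linear segments.

Two extremes are understood. Suppose that the atoms have unit norm and $b=Ax^*$, where $x^*$ is $k$-sparse, i.e., has at most $k$ nonzero entries. Donoho and Tsaig [4] proved that Homotopy stops within $k$ steps if the coherence $\mu(A)=\max_{i\ne j}|\langle a_i,a_j\rangle|$ is less than $1/(2k-1)$. With no assumption on conditioning, Mairal and Yu [5] showed that there can be $(3^J+1)/2$ segments.

Most of sparse recovery theory lies between these extremes and assumes the restricted isometry property (RIP). Under the RIP, $\ell_1$ minimization recovers $x^*$ [6], and Orthogonal Matching Pursuit, a close relative of Homotopy, does so in $O(k)$ steps [7]. To our knowledge it has been open whether Homotopy also takes $O(k)$ steps, or even polynomially many. We answer both questions in the negative and find the correct exponent.

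### A. Problem formulation

Let $A_T$ consist of the atoms indexed by $T$. The restricted isometry constant of order $r$ is

$$\delta_r(A)=\max_{|T|\le r}\|A_T^\top A_T-I\|_2 .$$

For $0<\delta\le1/8$, let $N(k,\delta)$ be the largest number of segments in the path of $(A,Ax^*)$. The maximum is over all $k$-sparse $x^*$ and all dictionaries, of any size, with $\delta_{4k}(A)\le\delta$. These paths are unique by Lemma 7. Throughout, $C$ denotes an absolute constant whose value may change.

### B. Results and contributions

Theorems 1 and 4 show that for $k\ge2$ and $t=\delta^2k$,

$$\frac{k}{10+5t}\,2^{t/(1+\delta)^2}\ \le\ N(k,\delta)\ \le\ Ck(1+t)^3\,2^{(1+C\sqrt\delta)t}. \tag{2}$$

The exponents agree as $\delta\to0$, including the leading constant. For any sequence $\delta=\delta(k)\le1/8$, it follows that:

1. $N(k,\delta)=O(k)$ if and only if $\delta=O(1/\sqrt k)$.
2. $N(k,\delta)=k^{O(1)}$ if and only if $\delta=O(\sqrt{\log k/k})$.
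3. $N(k,\delta)=2^{\Theta(k)}$ if $\delta$ is a positive constant.

Theorem 2 shows that the guarantee of [4] ends abruptly. Any coherence bound above $1/(2k-1)$ allows $2^{J-2k}$ segments. For example, a $2$-sparse signal can have an exponentially long path at coherence $0.34$.

### C. Applications

In Section V we show that the upper bound holds for noisy signals as long as $\lambda$ exceeds the noise level. We then determine how the worst case in regression depends on the condition number, and how much ridge regularization guarantees a polynomial path.

## II. Background

### A. The Lasso path

A vector $x$ with residual $\rho=b-Ax$ solves (1) if and only if

$$\langle a_j,\rho\rangle=\lambda\,\mathrm{sign}(x_j)\ \text{ if }x_j\ne0,\qquad |\langle a_j,\rho\rangle|\le\lambda\ \text{ if }x_j=0. \tag{3}$$

We call a solution *strict* if all these inequalities are strict. All solutions at a given $\lambda$ have the same residual, by strict convexity of the squared norm. The *signed support* of $x$ is

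$$P(x)=\{(j,\mathrm{sign}\,x_j):x_j\ne0\}.$$

The pairs $(\lambda,x)$ that satisfy (3) with a given signed support form a convex set. When solutions are unique, each signed support therefore occupies an interval of $\lambda$ on which $x$ is affine. A *segment* is such an interval of positive length.

### B. Dual points

Suppose that a solution has support $T$ and signs $\sigma$, and that $A_T$ has independent columns. Let $Q$ be the orthogonal projector onto $\mathrm{span}(A_T)^\perp$. By (3),

$$x_T=(A_T^\top A_T)^{-1}(A_T^\top b-\lambda\sigma_T),\qquad \rho=Qb+\lambda v, \tag{4}$$

where $v=A_T(A_T^\top A_T)^{-1}\sigma_T$. In particular, the signed support of a strict solution persists on an open interval of $\lambda$.

The vector $v$ is the certificate of Fuchs [8]. We call it the *dual point*, as in You and Vidal [9], who identify these vectors as the vertices of the polar of $\mathrm{conv}(\pm A_T)$ within $\mathrm{span}(A_T)$.

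### C. Soft thresholding and restricted norms

Let $S_\lambda(w)=\mathrm{sign}(w)(|w|-\lambda)_+$, applied entrywise. It is $1$-Lipschitz in each of $w$ and $\lambda$. With $E=A^\top A-I$, condition (3) is equivalent to

$$x=S_\lambda(u),\qquad u:=A^\top b-Ex=x+A^\top\rho . \tag{5}$$

Thus, for a solution, $(j,s)\in P(x)$ if and only if $su_j>\lambda$. We measure vectors such as $u$ in the norm $\|w\|_{(K)}=\max_{|T|\le K}\|w_T\|_2$.

**Lemma 1.** *Suppose that $\delta_{3K}(A)\le\delta$.*

*(a) If $z$ is $2K$-sparse, then $\|Ez\|_{(K)}\le\delta\|z\|_2$.*

*(b) If $|T|\le2K$, then $\|w_T\|_2\le\sqrt2\|w\|_{(K)}$.*

*(c) If $\|w\|_{(K)}\le R$, $\theta>0$ and $R^2/\theta^2<K$, then at most $R^2/\theta^2$ entries satisfy $|w_j|\ge\theta$.*

The proof is in Appendix A.

## III. Path Length: Lower Bounds

### A. Main results

**Theorem 1.** *Let $k\ge2$, $0<\delta<1$ and $t=\delta^2k$. There are a square dictionary $A$ with at most $(1+\delta^2)k$ unit-norm atoms and $\|A^\top A-I\|_2<\delta$, and a $k$-sparse $x^*$, such that the path of $(A,Ax^*)$ has at least*

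$$\frac{k}{10+5t}\,2^{t/(1+\delta)^2}$$

*segments.*

This dictionary satisfies the RIP of every order. It can be made overcomplete by taking its direct sum with any overcomplete dictionary satisfying $\delta_{4k}\le\delta$. The added atoms never enter the path.

**Theorem 2.** *Let $k\ge2$, $J>2k$ and $\mu>1/(2k-1)$. There are an invertible $J\times J$ dictionary $A$ with unit-norm atoms and $\mu(A)<\mu$, and a $k$-sparse $x^*$, such that the path of $(A,Ax^*)$ has at least $2^{J-2k}$ segments.*

Both results come from one construction. Suppose that the projection $c$ of an atom onto the current ambient space lies in the active span and satisfies $\langle c,v\rangle=1$. By (4), the correlation of that atom with the residual equals $\lambda$ along a whole segment. Arbitrarily weak interactions then decide whether the atom is active. We use them to make $m$ such atoms run through all $2^m$ subsets.

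### B. A triangular system

Let $L$ be the $m\times m$ lower triangular matrix with $1$ on the diagonal and $2$ below it. This matrix, and the behavior in the next lemma, go back to Murty [10]. Put $\theta_i=1-2^{1-i}$ and $q_i(\tau)=\tau+\theta_i$.

**Lemma 2.** *For every $Z\subseteq\{1,\dots,m\}$ there are $\tau\in(-1,1)$ and $z\ge0$ with support $Z$ such that $q(\tau)-Lz$ is zero on $Z$ and negative outside $Z$.*

*Proof.* Let $s_i=1$ for $i\in Z$ and $s_i=-1$ otherwise. Define

$$h_m=s_m2^{-m},\qquad h_i=s_i(2^{-i}-h_{i+1})\quad(i<m).$$

By downward induction, $0<s_ih_i<2^{1-i}$. Set $\tau=h_1$ and $z_i=(h_i)_+$. Then

$$h_{i+1}=2^{-i}-|h_i|=2^{-i}+h_i-2z_i .$$

Summing gives $h_i=q_i(\tau)-2\sum_{j<i}z_j$. Hence $(q(\tau)-Lz)_i=h_i-z_i=\min(h_i,0)$. ∎

### C. Attaching atoms at a dual point

The matrix $L$ is neither symmetric nor close to the identity. It is, however, a limit of matrices diagonally similar to matrices with both properties. This allows us to embed it in a Gram matrix.

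**Lemma 3.** *Let $A_0$ have independent unit-norm columns in $\mathbb R^D$, and let $b,c,f\in\mathbb R^D$ with $\|c\|_2<1$. Suppose that $r$ open intervals lie in distinct segments of the path of $(A_0,b)$, and that on each of them:*

*(i) the solution is strict;*

*(ii) $c$ lies in the span of the active atoms, and $\langle c,v\rangle=1$;*

*(iii) $\tau(\lambda):=\langle f,\rho(\lambda)\rangle/\lambda$ takes every value in $(-1,1)$.*

*Then for every $m\ge1$ and all small $\epsilon>0$, there is a matrix $B$ of $m$ unit-norm atoms in $\mathbb R^D\oplus\mathbb R^m$ such that $[A_0\ B]$ has independent columns and its path for $b$ has at least $r2^m$ segments. As $\epsilon\to0$,*

$$A_0^\top B\to A_0^\top c\,\mathbf 1^\top,\qquad B^\top B\to I+\|c\|_2^2(\mathbf 1\mathbf 1^\top-I). \tag{6}$$

*Proof.* Put $\gamma=1-\|c\|_2^2$ and $c_i=(1+\epsilon^i\theta_i)c+\epsilon^if$. Define a symmetric matrix $R$ by

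$$R_{ii}=1-\|c_i\|_2^2,\qquad R_{ij}=2\gamma\epsilon^{|i-j|}\quad(i\ne j).$$

Since $R\to\gamma I$, for small $\epsilon$ it is the Gram matrix of independent vectors $y_1,\dots,y_m\in\mathbb R^m$. Let $B$ have columns $B_i=(c_i,y_i)$. These have unit norm, $[A_0\ B]$ has independent columns, and (6) holds.

Fix one of the $r$ intervals and a set $Z$. Take $\tau,z$ from Lemma 2, and choose $\lambda$ in the interval with $\tau(\lambda)=\tau$. Let $x$, $T$ and $\rho$ be the solution, support and residual for $A_0$ at this $\lambda$. Let $Q$ project onto $\mathrm{span}(A_T)^\perp$ in the enlarged space. By (ii) and (4), $Qc=0$ and $\langle c,\rho\rangle=\lambda$. Therefore

$$\langle B_i,\rho\rangle=\lambda+\lambda\epsilon^iq_i(\tau),\qquad (B^\top QB)_{ij}=R_{ij}+\epsilon^{i+j}\|Qf\|_2^2 .$$

Define $L^\epsilon_{ij}=\gamma^{-1}\epsilon^{j-i}(B^\top QB)_{ij}$. As $\epsilon\to0$, this tends to $2$ for $i>j$, to $1$ for $i=j$, and to $0$ for $i<j$. Thus $L^\epsilon\to L$.

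The submatrix $L_{ZZ}$ is invertible. For small $\epsilon$ there is therefore a unique $z^\epsilon$ that vanishes outside $Z$ and satisfies $(L^\epsilon z^\epsilon)_Z=q(\tau)_Z$. Moreover, $z^\epsilon\to z$.

Give the new atoms the coefficients $w_i=\lambda\gamma^{-1}\epsilon^iz_i^\epsilon$, and replace $x_T$ by $x_T-(A_T^\top A_T)^{-1}A_T^\top Bw$. The residual becomes $\rho'=\rho-QBw$. We check (3) for small $\epsilon$.

For the old atoms, the correlations on $T$ are unchanged. Since $w\to0$, the signs on $T$ and the strict inequalities outside $T$ persist. For the new atoms,

$$\langle B_i,\rho'\rangle=\lambda+\lambda\epsilon^i\big(q(\tau)-L^\epsilon z^\epsilon\big)_i .$$

If $i\in Z$, this equals $\lambda$ and $w_i>0$. If $i\notin Z$, it lies in $(0,\lambda)$ by Lemma 2 and $w_i=0$.

We have obtained a strict solution whose signed support consists of $P(x)$ and the new atoms in $Z$ with positive signs. There are finitely many choices of the interval and of $Z$, so every sufficiently small $\epsilon$ works for all of them. The resulting $r2^m$ signed supports are distinct, and each occupies a segment. ∎

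### D. The restricted isometry result

*Proof of Theorem 1.* Put $t'=t/(1+\delta)^2\le k/4$, and define

$$r=\lceil k/(2+t')\rceil,\qquad d=k-r\ge1,\qquad m=\lfloor t'd/k\rfloor .$$

Since $t'r/k\le t'/(2+t')+t'/k\le5/4$, we have $m\ge t'-9/4$. Hence $r2^m\ge k2^{t'}/(10+5t)$, and it suffices to produce $r2^m$ segments.

Take $A_0=I_k$ and $b_j=\min(j,r+1)$. The solution is $S_\lambda(b)$, and $\rho_j=\min(b_j,\lambda)$. On the interval $(i,i+1)$, for $1\le i\le r$, the solution is strict, its support is $\{j:j>i\}$, and $v=\sum_{j>i}e_j$. If $m=0$, we are done.

Otherwise $d\ge4$. The vector $c=d^{-1}\sum_{j>r}e_j$ satisfies (ii), and $\|c\|_2^2=1/d$. For $f$ supported on the first $r+1$ coordinates,

$$\langle f,\rho(\lambda)\rangle=\sum_{j\le r+1}f_j\min(j,\lambda).$$

The matrix $(\min(i,j))_{i,j\le r+1}$ is invertible, as it equals $UU^\top$ for the lower triangular matrix $U$ of ones. We can thus choose $f$ so that $\tau(i)=(-1)^i$ for $i=1,\dots,r+1$. Continuity gives (iii).

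Lemma 3 now yields $A=[A_0\ B]$ with at least $r2^m$ segments. It has $k+m\le(1+\delta^2)k$ atoms, and $b$ is a combination of the first $k$. Since $m/d\le\delta^2/(1+\delta)^2$, (6) gives

$$\lim_{\epsilon\to0}\|A^\top A-I\|_2\le\sqrt{\frac md}+\frac md\le\frac{\delta+2\delta^2}{(1+\delta)^2}<\delta .$$

A sufficiently small $\epsilon$ completes the proof. ∎

### E. The coherence result

*Proof of Theorem 2.* We use $k$ true atoms that represent $b$, and $k$ decoy atoms that the path uses on an interval of $\lambda$.

Decompose $\mathbb R^{2k}$ orthogonally into a plane with orthonormal basis $e_0,e_1$ and two spaces of dimension $k-1$. In the latter spaces choose regular simplices $\{p_i\}_{i=1}^k$ and $\{p'_i\}_{i=1}^k$. Each consists of unit vectors with sum zero and pairwise inner products $-1/(k-1)$.

Let $\alpha=(2k-1)^{-1/2}$. For $0<\beta<\alpha$ and $0<\phi<\pi/3$, set

$$b=\cos\phi\,e_0+\sin\phi\,e_1,\qquad a_i=\alpha e_0+\sqrt{1-\alpha^2}\,p_i,\qquad a'_i=\beta b+\sqrt{1-\beta^2}\,p'_i .$$

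The $2k$ unit vectors $a_i,a'_i$ span $\mathbb R^{2k}$ and form $A_0$. The signal $b=(k\beta)^{-1}\sum_ia'_i$ is a combination of the true atoms $a'_i$.

Distinct decoys have inner product $\alpha^2-(1-\alpha^2)/(k-1)=-\alpha^2$. The inner product of distinct true atoms tends to the same value as $\beta\to\alpha$. Also, $0<\langle a_i,a'_j\rangle<\alpha^2$. Since $\alpha^2<\mu$, we can fix $\beta$ so that $\mu(A_0)<\mu$ for every $\phi$. Then fix $\phi$ with $\beta\sin^2\phi<(\alpha-\beta)/4$.

For $\lambda\in(\alpha/4,\alpha/2)$, give each decoy the coefficient $(\cos\phi-\lambda/\alpha)/(k\alpha)>0$ and each true atom the coefficient $0$. The residual is $\rho=(\lambda/\alpha)e_0+\sin\phi\,e_1$, and

$$\langle a_i,\rho\rangle=\lambda,\qquad 0<\langle a'_i,\rho\rangle\le\beta\lambda/\alpha+\beta\sin^2\phi<\lambda .$$

This is a strict solution with dual point $v=e_0/\alpha$. The average $c=\alpha e_0$ of the decoys satisfies (ii). By choosing $f$ in the plane, we can make $\tau$ any affine function of $1/\lambda$, which gives (iii).

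Apply Lemma 3 with $r=1$ and $m=J-2k$. By (6), each inner product between a new atom and another atom tends to $\alpha^2$ or to $\alpha\beta\cos\phi$. The coherence is therefore below $\mu$ for small $\epsilon$. ∎

## IV. Path Length: Upper Bound

### A. Main result

The next theorem makes no assumption on the signal, and its bound does not involve $D$ or $J$.

**Theorem 3.** *Suppose that $\delta_{3K}(A)\le\delta$ with $0<\delta\le1/8$, and let $b$ be arbitrary. For each $\ell\le K$, the number of signed supports of size $\ell$ among the solutions of (1), over all $\lambda>0$, is at most*

$$C(1+\delta^2K)^3\,2^{(1+C\sqrt\delta)\delta^2K}.$$

### B. Geometric interpretation

The following picture explains the exponent. By (4), the correlation of an inactive atom keeps pace with $\lambda$ only if $|\langle a_j,v\rangle|$ is about $1$. A dual point of $K$ nearly orthonormal atoms has squared norm about $K$, and the RIP allows only about $\delta^2K$ other atoms to be this correlated with it. Theorem 1 uses all of them, and each doubles the length of the path.

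For the upper bound, the difficulty is that $v$ moves, so these atoms can change along the path. Counting all possible choices would cost a factor of about $\binom{J}{\delta^2K}$. The proof avoids this factor by locating the atoms in advance.

### C. Roadmap of proof

Assume the hypotheses of Theorem 3, and put

$$M=\frac{\delta^2K}{(1-\delta)^2}\le\frac K{49}.$$

This inequality verifies the hypothesis of Lemma 1(c) each time we use it in this proof.

*1) Few atoms are lost between any two solutions.* Let $x,x'$ be $K$-sparse solutions at $\lambda>\lambda'$, with $u,u'$ as in (5). Define

$$\xi=\frac{x'-x}{\lambda-\lambda'},\qquad g=\frac{u-u'}{\lambda-\lambda'}=E\xi .$$

We call $g$ the *slope* of the pair.

**Lemma 4.** *We have $|\xi_j|\le|g_j|+1$ for all $j$, and $\|g\|_{(K)}\le\sqrt M$. Every $(j,s)\in P(x)\setminus P(x')$ satisfies $sg_j>1$. In particular, $|P(x)\setminus P(x')|\le M$.*

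*Proof.* The first claim is the Lipschitz property of $S_\lambda$. It improves when $x'_j=0$. In that case $|u'_j|\le\lambda'<\lambda$, so $|x_j|=(|u_j|-\lambda)_+\le|u_j-u'_j|$, and $|\xi_j|\le|g_j|$.

The support $T$ of $\xi$ has at most $2K$ elements, and $x'$ has at most $K$ nonzero entries. Hence

$$\|\xi\|_2\le\|g_T\|_2+\sqrt K\le\delta\|\xi\|_2+\sqrt K .$$

By Lemma 1(a), $\|g\|_{(K)}\le\delta\sqrt K/(1-\delta)=\sqrt M$.

If $(j,s)\in P(x)\setminus P(x')$, then $su_j>\lambda$ and $su'_j\le\lambda'$, so $sg_j>1$. Lemma 1(c) gives the last claim. ∎

Now fix $\ell\le K$. For each signed support of size $\ell$ that occurs, select one $\lambda$ at which it occurs, and let $\Lambda$ be the finite set of selected values. Two $K$-sparse solutions at the same $\lambda$ coincide, because their difference is a $2K$-sparse vector in the kernel of $A$. Our task is therefore to bound $|\Lambda|$, and we may assume that $|\Lambda|\ge2$.

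The selected signed supports have equal size. By Lemma 4, any two of them satisfy

$$|P\setminus P'|=|P'\setminus P|\le M. \tag{7}$$

From now on, $\xi$ and $g$ refer to the extreme pair $\lambda_+=\max\Lambda$ and $\lambda_-=\min\Lambda$.

*2) All slopes are close.*

**Lemma 5.** *The slope $\tilde g$ of any pair in $\Lambda$ satisfies $\|\tilde g-g\|_{(K)}\le8\delta\sqrt M$.*

*3) The atoms that change can be located.* Let $n$ be the least nonnegative integer with $8\sqrt M(\sqrt2\delta)^n\le1$.

**Lemma 6.** *The interval $[\lambda_-,\lambda_+]$ can be covered by at most $2(76M+1)^n$ intervals with the following property. For each such interval $I$, there is a set $F$ of at most $38M$ coordinates outside which all selected solutions with $\lambda\in I$ have the same signs.*

Both lemmas are proved in Appendix B.

*4) Final proof.* Define

$$H=\{(j,s):s\in\{\pm1\},\ sg_j>1-\sqrt\delta\}.$$

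Lemmas 4 and 1(c) give $|H|\le M/(1-\sqrt\delta)^2$. Fix an interval $I$ from Lemma 6. Divide its selected signed supports into at most $2^{|H|}$ classes, according to their intersection with $H$.

Let $P,P'$ belong to one class and occur at $\lambda>\lambda'$, with slope $\tilde g$. Any $(j,s)\in P\setminus P'$ lies outside $H$ and satisfies $s\tilde g_j>1$. Hence $|\tilde g_j-g_j|>\sqrt\delta$. By Lemmas 5 and 1(c), there are at most $64\delta M$ such elements. Since $|P|=|P'|$, the symmetric difference of $P$ and $P'$ has at most $128\delta M$ elements. It lies in $F\times\{\pm1\}$, a set of size at most $76M$.

A set of size $a$ has at most $\sum_i\binom ai\delta^{i-q}=\delta^{-q}(1+\delta)^a$ subsets of size at most $q$. Comparing each member of a class with one fixed member, we obtain

$$|\Lambda|\le2(76M+1)^n\cdot2^{M/(1-\sqrt\delta)^2}\cdot\exp\big(\delta M(76+128\ln(1/\delta))\big). \tag{8}$$

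Since $\delta\ln(1/\delta)\le\sqrt\delta$, the product of the last two factors is at most $2^{(1+C\sqrt\delta)\delta^2K}$.

It remains to bound the first factor. If $M\le\delta^{-2}$, then $8\sqrt M(\sqrt2\delta)^3\le16\sqrt2\,\delta^2<1$. Thus $n\le3$, and the factor is at most $C(1+\delta^2K)^3$. If $M>\delta^{-2}$, then $n\le1+\log_4(8\sqrt M)$, so

$$n\log_2(76M+1)\le C\sqrt M\le C\delta M .$$

This is absorbed in the exponent, and Theorem 3 follows. ∎

## V. Applications

### A. Sparse recovery

To apply Theorem 3, we need the solutions along the path to be sparse. Results of this type are well known, see, e.g., [11]. Appendix C proves the version that we use.

**Lemma 7.** *Let $b=Ax^*+e$, where $x^*$ is $k$-sparse and $\delta_{4k}(A)\le\delta$ with $0<\delta\le1/8$. For every $\lambda>2\|A^\top e\|_\infty$, the solution of (1) is unique and has at most $(1+16\delta^2)k$ nonzero entries.*

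**Theorem 4.** *Under the hypotheses of Lemma 7, and with $t=\delta^2k$, the path on $\lambda>2\|A^\top e\|_\infty$ has at most $Ck(1+t)^32^{(1+C\sqrt\delta)t}$ segments.*

*Proof.* Let $K=\lfloor(1+16\delta^2)k\rfloor$. Then $3K\le4k$ and $\delta^2K\le(1+16\delta^2)t$. Sum the bound of Theorem 3 over $\ell=0,\dots,K$. ∎

For $e=0$ this covers the whole path. Together with Theorem 1, it proves (2).

### B. Well-conditioned regression and the elastic net

**Theorem 5.** *Let $J\ge4$ and $0<\delta<1$. Let $N_J(\delta)$ be the largest number of segments over all $b$ and all $A$ with $J$ columns such that $A^\top A$ has condition number at most $(1+\delta)/(1-\delta)$. Then*

$$\log N_J(\delta)=\Theta(\delta^2J+\log J).$$

*For $\delta\le1/8$, more precisely,*

$$\log_2N_J(\delta)=(1+O(\sqrt\delta))\delta^2J+O(\log J).$$

*With $\delta=1/(1+2\eta)$, the same estimates hold for the worst case over $b$ and $\|A\|_2\le1$ of the elastic net [12], which adds $\frac\eta2\|x\|_2^2$ to (1) for a fixed $\eta>0$.*

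*Proof.* Rescaling $A$ does not change the number of segments, so we may assume that $\|A^\top A-I\|_2\le\delta$. For the upper bound, use Theorem 3 with $K=J$ if $\delta\le1/8$. Otherwise use the trivial bound $3^J$.

For the lower bound, an orthonormal dictionary gives $J+1$ segments. Theorem 1 with $k=\lfloor J/(1+\delta^2)\rfloor$, padded with orthonormal atoms, gives at least $2^{\delta^2k/(1+\delta)^2}/10$. These bounds imply both estimates.

The elastic net path depends only on $A^\top A+\eta I$ and $A^\top b$. Dividing this matrix by $\eta+\frac12$ only rescales the solution, and puts the spectrum in $[1-\delta,1+\delta]$. The upper bounds therefore apply. Conversely, our examples have Gram matrices $G$ with $\|G-I\|_2<\delta$. Then $A=((\eta+\frac12)G-\eta I)^{1/2}$ is invertible with norm below $1$, and $b$ can be chosen to produce any required $A^\top b$. ∎

Thus a ridge term guarantees a polynomial path exactly when $\eta=\Omega(\sqrt{J/\log J})$.

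## VI. Related Works and Future Directions

### A. Related works and comparison

The closest upper bound is the $k$-step theorem of [4]. Short paths also follow from the positive cone condition [3] and from diagonal dominance of the inverse Gram matrix [13]. These conditions work by preventing atoms from leaving the support. Theorem 3 covers the regime in which atoms leave and return, and Theorem 2 shows that the coherence threshold of [4] cannot be raised even if polynomially many steps are allowed.

The closest lower bound is that of Mairal and Yu [5]. Their atoms have rapidly decreasing norms, so their example does not address the RIP or bounded condition numbers. Exponential examples are also known for support vector machine paths [14] and for linear complementarity problems [10], including symmetric positive definite ones [15]. Lemma 2 is a form of the example in [10]. What Lemma 3 adds is that this behavior survives arbitrarily weak symmetric coupling, and can be attached to a path at a dual point.

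Li and Singer [16] proved that the path has polynomial length after a Gaussian perturbation of the design. Sharma [17] recently gave a polynomial bound in expectation. Such perturbations both improve conditioning and destroy fine coincidences in the data. Theorem 5 shows that conditioning alone cannot account for these bounds.

Under RIP-type assumptions, Orthogonal Matching Pursuit needs $O(k)$ steps [7], and an approximate homotopy method converges geometrically [18]. Theorem 1 gives an exponential separation between these methods and exact path following.

### B. Future directions

For overcomplete dictionaries, our upper bound requires $\delta\le1/8$. We do not know the largest $\delta$ for which a bound independent of $J$ holds. The exact exponent at a fixed $\delta$ is also open, since (2) determines it only up to a factor $1+O(\sqrt\delta)$.

## VII. Conclusion

Under the RIP, the worst-case length of the Lasso path is governed by $\delta^2k$. About this many atoms can be held at the boundary of the optimality conditions, each of them can double the number of segments, and no dictionary does substantially worse. Under a coherence assumption, the worst case jumps at $1/(2k-1)$ from $k$ steps to a number exponential in the size of the dictionary.

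## Appendix A: Proof of the Lemma in Section II

For Lemma 1(a), let $|T|\le K$ and $U=T\cup\mathrm{supp}(z)$. Then $|U|\le3K$, and $(Ez)_T$ is a subvector of $E_{UU}z_U$. For (b), split $T$ into two sets of size at most $K$. For (c), if $a$ entries have magnitude at least $\theta$, then $\min(a,K)\le R^2/\theta^2<K$. ∎

## Appendix B: Proofs for Section IV

### A. Proof of Lemma 5

Let $\tilde\xi$ correspond to $\tilde g$. Let $Y$ be the set of coordinates on which the signs of the (at most four) solutions involved do not all agree. By (7), $|Y|\le6M\le K$. Lemma 4 gives

$$\|\xi_Y\|_2,\ \|\tilde\xi_Y\|_2\le(1+\sqrt6)\sqrt M .$$

For $j\notin Y$ there are two cases. If all the solutions vanish at $j$, then $\xi_j=\tilde\xi_j=0$. Otherwise they share a nonzero sign $s$, and each satisfies $x_j=u_j-s\lambda$. Then $\xi_j=s-g_j$ and $\tilde\xi_j=s-\tilde g_j$. At most $K$ coordinates are of this second kind.

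It follows that $\tilde\xi-\xi$ is $2K$-sparse and

$$\|\tilde\xi-\xi\|_2\le\|\tilde g-g\|_{(K)}+7\sqrt M .$$

By Lemma 1(a), $\|\tilde g-g\|_{(K)}\le\delta\|\tilde\xi-\xi\|_2$. Therefore $\|\tilde g-g\|_{(K)}\le7\delta\sqrt M/(1-\delta)\le8\delta\sqrt M$. ∎

### B. Proof of Lemma 6

We interpolate between the two extreme solutions and improve the interpolant by $n$ rounds of iterative soft thresholding [19]. We then count the linear pieces round by round, as is usual for piecewise linear networks [20].

Let $\bar x(\lambda)$ and $\bar u(\lambda)$ be the affine functions that agree with the selected $x$ and $u$ at $\lambda_\pm$. Then $\bar u=A^\top b-E\bar x$, and $\bar u$ has derivative $g$. Let $\sigma^\pm$ be the sign vectors at $\lambda_\pm$. Define

$$\omega(\lambda)=\min(\lambda-\lambda_-,\lambda_+-\lambda),$$

$$Y=\{j:\sigma_j^+\ne\sigma_j^-\},\qquad W=Y\cup\{j:|g_j|>1/2\}.$$

By (7) and Lemmas 4 and 1(c), $|Y|\le2M$ and $|W|\le6M$. All statements below are for $\lambda\in[\lambda_-,\lambda_+]$.

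*Step 1: Coordinates outside $W$ have a margin.* We claim that

$$j\notin W\ \text{ and }\ |w-\bar u_j|\le\omega/2\quad\Longrightarrow\quad\mathrm{sign}\,S_\lambda(w)=\sigma_j^+. \tag{9}$$

Suppose that $\sigma_j^+=s\ne0$. The function $s\bar u_j-\lambda$ is positive at $\lambda_+$ and has derivative at most $-1/2$, so it exceeds $\omega/2$. Suppose instead that $\sigma_j^+=\sigma_j^-=0$. Both functions $\lambda\pm\bar u_j$ are nonnegative at $\lambda_-$ and have derivative at least $1/2$, so they are at least $\omega/2$. This proves (9).

*Step 2: The interpolant is nearly a fixed point.* The map $(w,\lambda)\mapsto S_\lambda(w)$ is linear on each of the convex regions $w>\lambda$, $|w|\le\lambda$ and $w<-\lambda$. Hence $S_\lambda(\bar u_j)=\bar x_j$ for $j\notin Y$.

For $j\in Y$, the functions $S_\lambda(\bar u_j)$ and $\bar x_j$ are both $(|g_j|+1)$-Lipschitz in $\lambda$, and they agree at $\lambda_\pm$. Therefore

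$$\|S_\lambda(\bar u)-\bar x\|_2\le2\omega\big(\|g_Y\|_2+\sqrt{|Y|}\big)\le5\sqrt M\,\omega . \tag{10}$$

*Step 3: The iterates stay near the interpolant.* Define functions of $\lambda$ by

$$u^0=\bar u,\qquad x^{i+1}=S_\lambda(u^i),\qquad u^{i+1}=A^\top b-Ex^{i+1}.$$

At $\lambda_\pm$, where $\omega=0$, every $u^i$ equals $\bar u$ by (5). We show by induction that everywhere

$$\|u^i-\bar u\|_{(K)}\le\sqrt M\,\omega . \tag{11}$$

This is trivial for $i=0$. Assume it for $i$. By Lemma 1(c), the set

$$U_i=\mathrm{supp}(\sigma^+)\cup W\cup\{j:|u_j^i-\bar u_j|>\omega/2\}$$

has at most $K+10M\le2K$ elements. It contains the support of $\bar x$. By (9), it also contains the supports of $S_\lambda(\bar u)$ and $x^{i+1}$. Lemma 1(b) and (10) give

$$\|x^{i+1}-\bar x\|_2\le\|(u^i-\bar u)_{U_i}\|_2+5\sqrt M\,\omega\le(\sqrt2+5)\sqrt M\,\omega .$$

Now $u^{i+1}-\bar u=-E(x^{i+1}-\bar x)$ and $(\sqrt2+5)\delta<1$. Lemma 1(a) completes the induction.

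*Step 4: The iterates approach the solution.* Let $\lambda\in\Lambda$, with selected solution $x$ and vector $u$. Compare both $u$ and $\bar u$ with their common value at the nearer endpoint. Lemma 4 gives $\|u^0-u\|_{(K)}\le2\sqrt M\,\omega$.

By (7), the set $U_i\cup\mathrm{supp}(x)$ has at most $K+11M\le2K$ elements. It contains the support of $x^{i+1}-x=S_\lambda(u^i)-S_\lambda(u)$. Parts (a) and (b) of Lemma 1 give

$$\|u^{i+1}-u\|_{(K)}\le\delta\|x^{i+1}-x\|_2\le\sqrt2\,\delta\,\|u^i-u\|_{(K)}.$$

By the choice of $n$,

$$\|u^n-u\|_\infty\le\omega/4. \tag{12}$$

*Step 5: The iterates have few pieces.* Let $I$ be a closed interval on which $u^i$ and $\omega$ are affine. Define

$$F_i(I)=W\cup\{j:|u_j^i-\bar u_j|>\omega/4\text{ at an endpoint of }I\}.$$

By (11) and Lemma 1(c), $|F_i(I)|\le6M+2\cdot16M=38M$. The function $|u_j^i-\bar u_j|-\omega/4$ is convex on $I$, so

$$|u_j^i-\bar u_j|\le\omega/4\ \text{ throughout }I,\qquad j\notin F_i(I). \tag{13}$$

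For these $j$, (9) shows that $x_j^{i+1}$ has constant sign on $I$, and hence is affine there. Each remaining coordinate has at most two breakpoints, since each affine function $u_j^i\pm\lambda$ changes sign at most once. Thus $I$ splits into at most $76M+1$ intervals on which $u^{i+1}$ is affine.

Start from the two halves of $[\lambda_-,\lambda_+]$, on which $u^0$ and $\omega$ are affine. After $n$ rounds we have at most $2(76M+1)^n$ intervals on which $u^n$ and $\omega$ are affine. For each of them take $F=F_n(I)$. If $\lambda\in\Lambda\cap I$ and $j\notin F$, then (12) and (13) give $|u_j-\bar u_j|\le\omega/2$. By (9), $\mathrm{sign}(x_j)=\sigma_j^+$. ∎

## Appendix C: Proof of the Lemma in Section V

We prove Lemma 7, using Lemma 1 with $K=k$. Let $T=\mathrm{supp}(x^*)$ and $\nu=A^\top e$, so that $\|\nu\|_\infty<\lambda/2$. On the compact convex set

$$\mathcal B=\{w:\|w\|_{(k)}\le2\delta\lambda\sqrt k\},$$

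define

$$u=x^*+\nu+w,\qquad x=S_\lambda(u),\qquad\Psi(w)=E(x^*-x).$$

By Lemma 1(c), the set $V=\{j:|w_j|\ge\lambda/2\}$ has at most $16\delta^2k\le k/4$ elements. Outside $T\cup V$ we have $|u_j|<\lambda$ and $x_j=0$. On $T$ we have $|x_j-x_j^*|\le|w_j|+3\lambda/2$. On $V\setminus T$ we have $|x_j|\le|w_j|$. Hence

$$\|x-x^*\|_2\le\sqrt2\|w\|_{(k)}+\tfrac32\lambda\sqrt k\le2\lambda\sqrt k .$$

By Lemma 1(a), the continuous map $\Psi$ sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point. There $u=A^\top b-Ex$, so $x$ solves (1) by (5).

Outside $T\cup V$, this solution satisfies $|\langle a_j,\rho\rangle|=|u_j|<\lambda$. All solutions share the residual, so all are supported on $T\cup V$. This set has at most $(1+16\delta^2)k$ elements, and its atoms are independent by the RIP. The solution is therefore unique. ∎

## References

[1] R. Tibshirani, "Regression shrinkage and selection via the lasso," *J. Roy. Statist. Soc. B*, 1996.

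[2] M. Osborne, B. Presnell, and B. Turlach, "A new approach to variable selection in least squares problems," *IMA J. Numer. Anal.*, 2000.

[3] B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani, "Least angle regression," *Ann. Statist.*, 2004.

[4] D. Donoho and Y. Tsaig, "Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse," *IEEE Trans. Inf. Theory*, 2008.

[5] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," *ICML*, 2012.

[6] E. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, 2005.

[7] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, 2011.

[8] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inf. Theory*, 2004.

[9] C. You and R. Vidal, "Subspace-sparse representation," arXiv:1507.01307, 2015.

[10] K. Murty, "Computational complexity of complementary pivot methods," *Math. Programming Study*, 1978.

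[11] C.-H. Zhang and J. Huang, "The sparsity and bias of the Lasso selection in high-dimensional linear regression," *Ann. Statist.*, 2008.

[12] H. Zou and T. Hastie, "Regularization and variable selection via the elastic net," *J. Roy. Statist. Soc. B*, 2005.

[13] J. Duan, C. Soussen, D. Brie, J. Idier, and Y.-P. Wang, "On LARS/homotopy equivalence conditions for over-determined LASSO," *IEEE Signal Process. Lett.*, 2012.

[14] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," *J. Comput. Geom.*, 2012.

[15] Y. Fathi, "Computational complexity of LCPs associated with positive definite symmetric matrices," *Math. Programming*, 1979.

[16] Y. Li and Y. Singer, "The well tempered Lasso," arXiv:1806.03190, 2018.

[17] D. Sharma, "Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms," arXiv:2611.41887, 2026.

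[18] L. Xiao and T. Zhang, "A proximal-gradient homotopy method for the sparse least-squares problem," *SIAM J. Optim.*, 2013.

[19] I. Daubechies, M. Defrise, and C. De Mol, "An iterative thresholding algorithm for linear inverse problems with a sparsity constraint," *Comm. Pure Appl. Math.*, 2004.

[20] M. Telgarsky, "Benefits of depth in neural networks," *COLT*, 2016.
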